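\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathrm{R}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\wML}{\mathrm{wML}}
\newcommand{\Co}{\mathrm{C}}
\newcommand{\Sc}{\mathrm{S}}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\wCH}{\mathrm{wCH}}
\newcommand{\sits}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\gen}{^{\circledcirc}}

\begin{document}

\title{From Computable Precise Forecasts to Smallest Probability Intervals: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Smallest Probability Intervals: A Short Proof}
\institute{}
\maketitle

\begin{abstract}
A binary sequence that is random for varying probabilities can also be random for a fixed probability interval. Persiau, De Bock and De Cooman showed that if the probabilities are computable, then the intersection of all such intervals runs from the limit inferior to the limit superior of the probabilities along the sequence. This holds for Martin-L\"of, weak Martin-L\"of, computable and Church randomness and, if the probabilities depend only on time, for Schnorr and weak Church randomness. We give a short proof of all six cases from the definitions. The four notions based on betting are handled together, by two inequalities about a single bet. No law of large numbers and no implication between randomness notions is needed.

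\keywords{probability intervals \and algorithmic randomness \and supermartingales \and merging of opinions.}
\end{abstract}

\section{Introduction}

Whether an infinite binary sequence $\omega$ counts as random depends on the uncertainty model it is tested against. One such model is a precise forecasting system $\varphi$, which gives, after any finite number of outcomes, a probability that the next one is~$1$. Another, brought into martingale-theoretic randomness by De Cooman and De Bock \cite{CB17,CB22}, is a probability interval that stays the same throughout.

The main result of Persiau, De Bock and De Cooman \cite[Theorems 1 and 2]{PBC21} connects the two. If $\omega$ is random for a computable precise $\varphi$, then the intervals for which $\omega$ is random have intersection
\[
\Big[\liminf_{n\to\infty}\varphi(\omega_{1:n}),\ \limsup_{n\to\infty}\varphi(\omega_{1:n})\Big].
\]
They prove this for six notions of randomness. For two of them, Schnorr and weak Church randomness, they assume that the forecasts depend only on time.

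Their proof, the only one we know of, has two parts. To show that the intersection is at least this large, they pass to (weak) Church randomness. This step imports laws of large numbers from \cite{CB22}: computable randomness implies Church randomness, and Schnorr randomness implies weak Church randomness, both for computable forecasting systems and for arbitrary intervals. To show that the intersection is no larger, they flag situations by means of rounded forecasts, and shrink a betting strategy by a constant factor at every flag. This uses a reduction to positive strategies and two lemmas on multipliers, and is adapted to each betting notion in turn.

Our proof uses one quantity, the signed distance $d$ from the current forecast to a given interval. For the first part, we bet against both models with stake $d/2$. In each round the product of the two capitals is multiplied by at least $1+d^2/4$, \emph{whatever the outcome}. This replaces the whole passage through relative frequencies. For the second part, we keep the idea of shrinking a strategy from~\cite{PBC21}, but let the factor vary continuously with $d$. A bound on the slope of an affine function then replaces the rounding, the flags, the reduction and the two lemmas. The two Church notions are dealt with directly.

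The principle that two successful forecasters must come to agree is well known. Dawid \cite{Dawid85} proved it for selection rules, and our treatment of the Church notions is essentially his argument and that of \cite{PBC21}. Multiplying the capitals of two bettors is Vovk's device for precise forecasts \cite{Vovk87,Vovk09}, and De Cooman and De Bock \cite{CB17,CB22} used it for a particular forecasting system that converges to $1/2$. Bets that are linear in the outcome are standard in game-theoretic probability \cite{SV01}. What we add is that comparing a forecast with its nearest point in the interval lets these ideas prove the full theorem. None of the cited results is used in our proofs.

Sections~\ref{sec:forecasts} and~\ref{sec:notions} contain the definitions, which are those of \cite{PBC21}. Section~\ref{sec:main} states two propositions and the theorem that follows from them. Section~\ref{sec:almost} records a refinement that the theorem does not depend on. Appendix~A recalls the basics of computability, and Appendix~B contains all proofs.

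\section{Paths, forecasts and betting strategies}\label{sec:forecasts}

A \emph{path} is an infinite binary sequence $\omega=(\omega_1,\omega_2,\dots)$, and a \emph{situation} is a finite one. We write $\sits$ for the set of situations, $\square$ for the empty situation, $|s|$ for the length of $s$, $sx$ for $s$ followed by $x\in\{0,1\}$, and $\omega_{1:n}$ for the first $n\geq0$ outcomes of $\omega$. A \emph{process} is a real map on $\sits$. A map on $\sits$ is \emph{temporal} if its value in $s$ depends only on $|s|$.

An \emph{interval forecast} is a non-empty closed interval $I\subseteq[0,1]$; it is \emph{computable} if its endpoints are. A \emph{forecasting system} $\varphi$ assigns an interval forecast $\varphi(s)$ to each situation $s$. We identify a constant forecasting system with its value. If every $\varphi(s)$ is a single point, then $\varphi$ is \emph{precise}, and we treat it as a process.

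For $p\in[0,1]$ and $f\colon\{0,1\}\to\mathbb{R}$, let $E_p(f):=pf(1)+(1-p)f(0)$. A \emph{test process} is a non-negative process $T$ with $T(\square)=1$. It is a \emph{test supermartingale} for $\varphi$ if
\[
E_p(T(s\,\cdot))\leq T(s)\quad\text{for all }s\in\sits\text{ and }p\in\varphi(s).
\]
We think of $T$ as the capital of someone who bets against $\varphi$.

A \emph{multiplier process} $D$ specifies a real number $D(s)(x)\geq0$ for every $s\in\sits$ and $x\in\{0,1\}$. It \emph{generates} the test process $D\gen$ given by $D\gen(\square):=1$ and $D\gen(sx):=D\gen(s)D(s)(x)$. If $E_p(D(s))\leq1$ for all $s$ and all $p\in\varphi(s)$, then $D\gen$ is a test supermartingale for $\varphi$.

\section{Six notions of randomness}\label{sec:notions}

There are four \emph{betting notions}: Martin-L\"of ($\ML$), weak Martin-L\"of ($\wML$), computable ($\Co$) and Schnorr ($\Sc$) randomness. Each comes with a class of test processes.
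\begin{center}
\begin{tabular}{r@{\quad}|@{\quad}l}
$\F_\ML$ & the lower semicomputable ones\\
$\F_\wML$ & those generated by lower semicomputable multiplier processes\\
$\F_\Co=\F_\Sc$ & the computable ones
\end{tabular}
\end{center}
For $\R\in\{\ML,\wML,\Co\}$, we say that $T$ \emph{wins} on $\omega$ if the sequence $T(\omega_{1:n})$ is unbounded. For $\R=\Sc$, we say that $T$ \emph{wins} on $\omega$ if $\limsup_{n}[T(\omega_{1:n})-\tau(n)]\geq0$ for some \emph{growth function} $\tau$, that is, some computable, non-decreasing and unbounded map $\tau\colon\mathbb{N}_0\to\mathbb{R}_{\geq0}$.

\begin{definition}[\cite{CB22,PBC21}]
For a betting notion $\R$, a path $\omega$ is \emph{$\R$-random} for a forecasting system $\varphi$ if no test supermartingale for $\varphi$ in $\F_\R$ wins on $\omega$.
\end{definition}

The following routine observation lets us treat these four notions at once.

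\begin{lemma}\label{lem:closure}
Consider a betting notion $\R$, any $T\in\F_\R$ and a computable multiplier process $D$. Then $D\gen$ and $TD\gen$ belong to $\F_\R$. If $T$ wins on $\omega$ and $\inf_nD\gen(\omega_{1:n})>0$, then $TD\gen$ wins on $\omega$.
\end{lemma}

The other two notions are Church ($\CH$) and weak Church ($\wCH$) randomness. A \emph{selection process} is a map $S\colon\sits\to\{0,1\}$, and it \emph{selects} $s$ if $S(s)=1$. If it selects infinitely many situations along $\omega$, then the \emph{selected averages} of a real sequence $(y_k)_{k\geq0}$ are defined, for large $n$, by
\[
A_n(y_k):=\frac{\sum_{k<n}S(\omega_{1:k})\,y_k}{\sum_{k<n}S(\omega_{1:k})}.
\]

\begin{definition}[\cite{CB22,PBC21}]\label{def:church}
A path $\omega$ is \emph{$\CH$-random} for a forecasting system $\varphi$ if
\[
\liminf_{n}A_n\big(\omega_{k+1}-\min\varphi(\omega_{1:k})\big)\geq0\geq\limsup_{n}A_n\big(\omega_{k+1}-\max\varphi(\omega_{1:k})\big)
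\]
for every recursive selection process that selects infinitely many situations along $\omega$. It is \emph{$\wCH$-random} for $\varphi$ if this holds for the temporal ones among them.
\end{definition}

For a precise $\varphi$, the condition says that $A_n(\omega_{k+1})-A_n(\varphi(\omega_{1:k}))\to0$. For an interval forecast $I$, it says that all limit points of $A_n(\omega_{k+1})$ lie in $I$.

All six notions are \emph{monotone}: if $\omega$ is $\R$-random for $I$ and $I\subseteq J$, then $\omega$ is $\R$-random for $J$. Indeed, a test supermartingale for $J$ is one for $I$, and limit points in $I$ lie in $J$.

An \emph{enlargement} of an interval forecast $I$ is an interval of the form
\[
[\min I-\epsilon_1,\max I+\epsilon_2]\cap[0,1],\quad\text{with }\epsilon_1,\epsilon_2>0.
\]
A path is \emph{almost $\R$-random} for $I$ if it is $\R$-random for every enlargement of $I$. By monotonicity, randomness implies almost randomness. Finally, $I_\R(\omega)$ denotes the intersection of all interval forecasts for which $\omega$ is $\R$-random.

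\section{Why do the forecasts determine the smallest interval?}\label{sec:main}

Consider a computable precise forecasting system $\varphi$ and a computable interval forecast $J=[a,b]$. The point of $J$ nearest to $\varphi(s)$, and the signed distance between the two, are
\[
\psi(s):=\min\{b,\max\{a,\varphi(s)\}\}\quad\text{and}\quad d(s):=\varphi(s)-\psi(s).
\]
Both are computable processes. Given a path $\omega$, we write $d_n:=d(\omega_{1:n})$.

A strategy against $J$ becomes a strategy against $\varphi$ if we divide its capital by $1+|d(s)|/(b-a)$ in each round. This costs nothing while the forecasts are in $J$, and so leads to a sufficient condition for randomness.

\begin{proposition}\label{prop:sufficient}
Consider any of the six notions $\R$, a path $\omega$ that is $\R$-random for a computable precise forecasting system $\varphi$, and a computable interval forecast $J=[a,b]$ with $a<b$. If $d_n=0$ for all large $n$, then $\omega$ is $\R$-random for $J$.
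\end{proposition}

When a forecast falls outside $J$, the two models disagree on the price of the next outcome. Buying from the cheaper one and selling to the dearer one leads to a necessary condition.

\begin{proposition}\label{prop:necessary}
Consider any of the six notions $\R$, a computable precise forecasting system $\varphi$ that is temporal if $\R\in\{\Sc,\wCH\}$, and a computable interval forecast $J=[a,b]$. If $\omega$ is $\R$-random for both $\varphi$ and $J$, then $d_n\to0$. If $\R$ is a betting notion, then moreover $\sum_nd_n^2<\infty$.
\end{proposition}

The gap between these two conditions disappears when we take intersections. With
\[
I_\varphi(\omega):=\Big[\liminf_{n\to\infty}\varphi(\omega_{1:n}),\ \limsup_{n\to\infty}\varphi(\omega_{1:n})\Big],
\]
we obtain Theorems~1 and~2 of \cite{PBC21}, together with Proposition~4 of that paper.

\begin{theorem}[\cite{PBC21}]\label{thm:main}
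Consider any $\R\in\{\ML,\wML,\Co,\Sc,\CH,\wCH\}$ and a computable precise forecasting system $\varphi$ that is temporal if $\R\in\{\Sc,\wCH\}$. If a path $\omega$ is $\R$-random for $\varphi$, then $I_\R(\omega)=I_\varphi(\omega)$, and this is the smallest interval forecast for which $\omega$ is almost $\R$-random.
\end{theorem}

The interval forecasts in this theorem need not be computable, and $\varphi$ may take the values $0$ and $1$.

\section{When can the word `almost' be dropped?}\label{sec:almost}

The conclusions of \cite{PBC21} call for a closer study of how randomness and almost randomness differ. Our approach says something about this, because the square-summability condition in Proposition~\ref{prop:necessary} is also sufficient once two degenerate intervals are excluded. The result is an interval version of Vovk's randomness criterion \cite{Vovk87}. The estimate behind it is the $\chi^2$ case of \cite[Theorem~2]{Vovk09}, which we obtain from the Cauchy--Schwarz inequality.

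\begin{proposition}\label{prop:criterion}
Consider a betting notion $\R$, a computable precise forecasting system $\varphi$ that is temporal if $\R=\Sc$, and a path $\omega$ that is $\R$-random for $\varphi$. Let $J$ be a computable interval forecast other than $\{0\}$ and $\{1\}$. Then $\omega$ is $\R$-random for $J$ if and only if $\sum_nd_n^2<\infty$.
\end{proposition}

For example, let $\varphi(s):=\frac12+(|s|+16)^{-\alpha}$ for a rational $\alpha\geq\frac14$, and let $\omega$ be $\R$-random for $\varphi$, with $\R$ a betting notion. By Theorem~\ref{thm:main}, $\omega$ is almost $\R$-random for $\{\frac12\}$. By Proposition~\ref{prop:criterion}, it is $\R$-random for $\{\frac12\}$ exactly when $\alpha>\frac12$.

\section{Conclusions and future work}

Under the assumptions of Theorem~\ref{thm:main}, the six notions give the same smallest interval for a common reason. For a path to be random for a computable interval of positive length, it is enough that the forecasts along it eventually stay in the interval, and it is necessary that they approach it.

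Proposition~\ref{prop:criterion} decides whether the path is random for $I_\varphi(\omega)$ itself, provided that this interval is computable and is neither $\{0\}$ nor $\{1\}$. Since our stakes are calculated from the endpoints, the argument does not settle this question when an endpoint is not computable. It would be interesting to have a criterion for that case.

\section*{Appendix A}

Let $Z$ be a set of finite objects, such as $\mathbb{N}_0$, $\sits$ or $\sits\times\{0,1\}$. A rational-valued map on such a set is \emph{recursive} if an algorithm calculates it exactly. A map $r\colon Z\to\mathbb{R}$ is \emph{computable} if there is a recursive $q\colon Z\times\mathbb{N}_0\to\mathbb{Q}$ with $|r(z)-q(z,n)|<2^{-n}$ for all $z$ and $n$. It is \emph{lower semicomputable} if there is a recursive $q$ such that $q(z,n)$ is non-decreasing in $n$ and converges to $r(z)$. Real numbers are treated as constant maps, and multiplier processes as maps on $\sits\times\{0,1\}$.

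We use only the usual closure properties. Computable maps are lower semicomputable. They are closed under arithmetic operations and square roots (where defined), under maxima and minima, and under finite sums and products whose range is computed from the argument. Non-negative lower semicomputable maps are closed under products and square roots, because these operations are computable and non-decreasing on the non-negative reals.

\section*{Appendix B}

\subsection*{Proof for Section~\ref{sec:notions}}

\noindent\textbf{Proof of Lemma~\ref{lem:closure}.}
The process $D\gen$ is computable and non-negative, so multiplying by it preserves $\F_\ML$ and $\F_\Co=\F_\Sc$. If $T$ is generated by a lower semicomputable multiplier process $D'$, then $TD\gen$ is generated by the lower semicomputable $D'D$. Taking $T=1$ gives $D\gen\in\F_\R$. For the last claim, there is a rational $c>0$ with $TD\gen\geq cT$ along $\omega$. So $TD\gen$ is unbounded on $\omega$ if $T$ is, and if the growth function $\tau$ works for $T$, then $c\tau$ works for $TD\gen$.
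\qed

\subsection*{Proofs for Section~\ref{sec:main}}

\noindent\textbf{Proof of Proposition~\ref{prop:sufficient}.}
Let $\R$ be a betting notion, and let $T\in\F_\R$ be a test supermartingale for $J$. For each $s$, the affine function $p\mapsto E_p(T(s\,\cdot))$ maps $[a,b]$ into $[0,T(s)]$, so its slope is at most $T(s)/(b-a)$ in absolute value. Moving from $p=\psi(s)$ to $p=\varphi(s)$ therefore gives
\begin{equation}\label{eq:slope}
E_{\varphi(s)}(T(s\,\cdot))\leq\Big(1+\frac{|d(s)|}{b-a}\Big)T(s).
\end{equation}
Let $D(s)(x):=\big(1+|d(s)|/(b-a)\big)^{-1}$ for both values of $x$. By \eqref{eq:slope} and Lemma~\ref{lem:closure}, $TD\gen$ is a test supermartingale for $\varphi$ in $\F_\R$, so it does not win on $\omega$. Along $\omega$, the process $D\gen$ is positive and eventually constant. By Lemma~\ref{lem:closure}, $T$ does not win on $\omega$ either.

Now let $\R\in\{\CH,\wCH\}$, and take a selection process as in Definition~\ref{def:church}. The sequences $A_n(\omega_{k+1})$ and $A_n(\varphi(\omega_{1:k}))$ have the same limit points. These lie in $J$, because $\varphi(\omega_{1:k})\in J$ for all large $k$.
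\qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:necessary}.}
Let $\R$ be a betting notion. Suppressing the argument $s$, define two multiplier processes by
\[
D_1(x):=1+\tfrac d2(\varphi-x)\quad\text{and}\quad D_2(x):=1+\tfrac d2(x-\psi).
\]
Both are computable and at least $\frac12$. We have $E_\varphi(D_1)=1$. For $p\in J$ we have $E_p(D_2)=1+\frac d2(p-\psi)\leq1$, because $\psi=b$ if $d>0$ and $\psi=a$ if $d<0$. Hence $D_1\gen$ and $D_2\gen$ are test supermartingales for $\varphi$ and $J$, respectively. They belong to $\F_\R$ by Lemma~\ref{lem:closure}, so neither wins on $\omega$. For both values of $x$,
\begin{equation}\label{eq:product}
D_1(x)D_2(x)=1+\frac{d^2}{2}+\frac{d^2}{4}(\varphi-x)(x-\psi)\geq1+\frac{d^2}{4}.
\end{equation}
Multiplying \eqref{eq:product} along $\omega$ gives
\[
D_1\gen(\omega_{1:n})\,D_2\gen(\omega_{1:n})\geq\tau(n)^2,\quad\text{where }\tau(n):=\Big(1+\frac14\sum_{k<n}d_k^2\Big)^{1/2}.
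\]
So one of the two factors is at least $\tau(n)$ for infinitely many $n$. If $\sum_kd_k^2=\infty$, then $\tau(n)\to\infty$ and that factor wins on $\omega$, a contradiction. This includes the case $\R=\Sc$: there $\varphi$ is temporal, so $d_k$ is the value of $d$ in the string of $k$ zeros, and the non-decreasing map $\tau$ is computable. Hence $\sum_kd_k^2<\infty$, and $d_n\to0$.

Now let $\R\in\{\CH,\wCH\}$, and suppose that $d_n\not\to0$. After exchanging the outcomes $0$ and $1$ if necessary, there is a rational $\epsilon>0$ such that $d_n\geq3\epsilon$ infinitely often. Given $s$, compute a rational approximation to $d(s)$ with error less than $\epsilon$, and select $s$ if it exceeds $2\epsilon$. If $\varphi$ is temporal, run this computation on the string of $|s|$ zeros, so that the selection is temporal too. This recursive selection process selects every $s$ with $d(s)\geq3\epsilon$, and thus infinitely many situations along $\omega$. Every selected $s$ has $d(s)>\epsilon$, that is, $\varphi(s)>b+\epsilon$. Randomness for $\varphi$ then gives $\liminf_nA_n(\omega_{k+1})\geq b+\epsilon$, which contradicts randomness for $J$.
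\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Call an enlargement \emph{rational} if its endpoints are. The rational enlargements of an interval forecast $I$ are computable and have positive length, their intersection is $I$, and every enlargement of $I$ contains one of them.

Every rational enlargement of $I_\varphi(\omega)$ contains $\varphi(\omega_{1:n})$ for all large $n$, so $\omega$ is $\R$-random for it by Proposition~\ref{prop:sufficient}. Hence $I_\R(\omega)\subseteq I_\varphi(\omega)$ and, by monotonicity, $\omega$ is almost $\R$-random for $I_\varphi(\omega)$.

Conversely, let $\omega$ be almost $\R$-random for $I$. By Proposition~\ref{prop:necessary}, every rational enlargement of $I$ contains all limit points of $\varphi(\omega_{1:n})$. Hence $I_\varphi(\omega)\subseteq I$. This applies in particular to every $I$ for which $\omega$ is $\R$-random, so $I_\varphi(\omega)\subseteq I_\R(\omega)$.
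\qed

\subsection*{Proof for Section~\ref{sec:almost}}

\noindent\textbf{Proof of Proposition~\ref{prop:criterion}.}
Necessity is part of Proposition~\ref{prop:necessary}. For sufficiency, write $J=[a,b]$, so that $a<1$ and $b>0$. If $d(s)\neq0$, then $\psi(s)=a>\varphi(s)$ or $\psi(s)=b<\varphi(s)$, so $\psi(s)\in\{a,b\}\cap(0,1)$. We can therefore fix a natural number $K$ such that $K\psi(s)(1-\psi(s))\geq1$ whenever $d(s)\neq0$.

Let $T\in\F_\R$ be a test supermartingale for $J$. Fix $s$, and put $p:=\varphi(s)$, $q:=\psi(s)$ and $f:=T(s\,\cdot)$. If $p\neq q$, the Cauchy--Schwarz inequality gives
\begin{align*}
\big(E_p(\sqrt f)\big)^2&\leq\Big(\frac{p^2}{q}+\frac{(1-p)^2}{1-q}\Big)E_q(f)\\
&=\Big(1+\frac{(p-q)^2}{q(1-q)}\Big)E_q(f)\leq\big(1+Kd(s)^2\big)T(s).
\end{align*}
If $p=q$, the same final bound follows from Jensen's inequality. So with $D(s)(x):=(1+Kd(s)^2)^{-1/2}$, the process $\sqrt T\,D\gen$ is a test supermartingale for $\varphi$. We have $\sqrt T\in\F_\R$; for $\R=\wML$, take the square root of the multiplier process. Moreover, $D\gen(\omega_{1:n})\geq\exp(-\frac K2\sum_kd_k^2)>0$ for all $n$.

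Suppose that $T$ wins on $\omega$. Then so does $\sqrt T$; for $\R=\Sc$, use the growth function $\sqrt\tau$ and note that $T\geq\tau-\epsilon$ implies $\sqrt T\geq\sqrt\tau-\sqrt\epsilon$. By Lemma~\ref{lem:closure}, $\sqrt T\,D\gen$ belongs to $\F_\R$ and wins on $\omega$, which contradicts the randomness of $\omega$ for $\varphi$.
\qed

\end{document}
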